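# Error-free regularization of strong-weak Stackelberg problems with subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong-weak Stackelberg problem need not have a solution. The regularization of Aboussoror and Loridan restores existence, but then it reaches the value only in the limit. We introduce a sequence of finite dimensional min-max problems in which the leader chooses a polynomial path. They are given by one explicit formula and depend continuously on the data. For compact subanalytic strategy sets and continuous subanalytic costs, all but finitely many of them have exactly the strong-weak value, attained or not, and their optimal paths start exactly at the limits of minimizing sequences. No convexity is assumed. For $C^\infty$ data, no sequence of values depending continuously on the data converges to the strong-weak value in all cases. Under semicontinuity assumptions, we also characterize solvability by the exactness of a penalty.

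*Mathematics Subject Classification:* 91A65, 90C31, 90C47, 32B20.
*Key words:* bilevel optimization, regularization, exact penalty, subanalytic sets.

## 1. Introduction and motivation

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty compact sets. Let $f_1(x,y,z)$ be the cost of a leader and $f_2(x,z)$ that of a follower. For $x\in X$ and $\epsilon\ge0$, put

$$v_2(x)=\inf_{z\in Y}f_2(x,z),\qquad M_2(x,\epsilon)=\{z\in Y: f_2(x,z)\le v_2(x)+\epsilon\},\qquad M_2(x)=M_2(x,0).$$

The strong-weak Stackelberg problem of Aboussoror and Loridan [2] is

$$(S)\qquad \operatorname*{Min}_{x\in X}\ u_1(x),\qquad u_1(x)=\inf_{y\in M_2(x)}w_1(x,y),\qquad w_1(x,y)=\sup_{z\in M_2(x)}f_1(x,y,z).$$

It includes the strong (optimistic) and the weak (pessimistic) bilevel problems. With $\Gamma=\{(x,y):x\in X,\ y\in M_2(x)\}$, its value is $v_1=\inf_Xu_1=\inf_\Gamma w_1$. We write $q=(x,y)$ and $f_1(q,z)=f_1(x,y,z)$.

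**Definition 1.1.** *A point $q\in\Gamma$ is a solution pair if $w_1(q)=v_1$. It is a generalized solution pair if it is the limit of points $q_j\in\Gamma$ with $w_1(q_j)\to v_1$. The two sets of pairs are denoted by $\Sigma$ and $\Sigma^*$.*

Even for polynomial data, $(S)$ may have no solution. In [2] it is replaced by the problem $(S_\epsilon)$ in which $z$ ranges over $M_2(x,\epsilon)$. Under semicontinuity assumptions, with $Y$ convex and $f_2(x,\cdot)$ strictly quasiconvex, the main results there (Propositions 2.6, 2.10 and 2.13) are the following. The problem $(S_\epsilon)$ has a solution, and its value tends to $v_1$. For continuous $f_1$, the cluster points of its solutions lie in

$$M^0=\{x\in X: f_1(x,y,z)=v_1\text{ for some }y,z\in M_2(x)\}.$$

Sufficient conditions for the solvability of strong-weak problems were later given in [1]. For weak problems, Lignola and Morgan [10] developed a general theory of regularizations and of their limits, called viscosity solutions. The recent schemes of Cao, Zeng, Zeng and Zhang [6] and of Parra and Salas [13] are also asymptotic, and they yield solutions when $u_1$ is lower semicontinuous. An exact penalty is known for weak linear problems [3], in a setting where solutions exist.

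**Remark 1.1.** Suppose that $(S)$ has no solution. If a function $\tilde u\ge u_1$ attains its minimum over $X$ at $\tilde x$, then $\min\tilde u\ge u_1(\tilde x)>v_1$. So any regularization which restores existence by enlarging the range of $z$ has a positive error, whatever its parameter.

Our purpose is to remove this error. We enlarge the strategy set of the leader instead, and define continuous min-max problems $(P_k)$, $k=1,2,\dots$, on compact sets of finite dimension. Their definition uses the values of $f_1$ and $f_2$, but neither $M_2$ nor $v_2$. The main result is Theorem 3.1. For continuous subanalytic data, for instance polynomials on compact semialgebraic sets, it states that for all large $k$:

- the value of $(P_k)$ is attained and **equals** $v_1$;
- the initial points of the optimal paths form **exactly** the set $\Sigma^*$;
- a single optimal path, projected on $\Gamma$, gives approximate solutions of $(S)$ of every accuracy.

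We assume neither convexity, nor lower semicontinuity of $u_1$, nor solvability of $(S)$. To our knowledge the result is new even for weak problems with polynomial data. We do not estimate how large $k$ must be, and we make no claim about the cost of solving $(P_k)$.

Several ingredients are borrowed. Trading the leader's cost against the follower's loss is Molodtsov's idea; see [11]. Exact penalties with fractional powers, based on the Łojasiewicz inequality, appear in [14] and [12]. The comparison of two copies of the follower's variable is used in [16], and disjunctive semi-infinite formulations in [15]. Jelonek and Kurdyka [8] used a finite dimensional space of arcs to reach the asymptotic critical values of a polynomial.

Section 2 treats a penalized problem without paths, under the assumptions of [2] with convexity removed. Section 3 contains the main result. Section 4 gives examples and shows that subanalyticity cannot be replaced by smoothness.

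## 2. Properties of a penalized strong-weak problem

Throughout this section we assume:

(2.1) $f_2:X\times Y\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $f_2(x,\cdot)\not\equiv+\infty$ for each $x\in X$.

(2.2) If $x_j\to x$ in $X$ and $z\in Y$, there are $z_j\to z$ in $Y$ with $\limsup f_2(x_j,z_j)\le f_2(x,z)$.

(2.3) $f_1$ is real valued and lower semicontinuous on $\Gamma\times Y$, and upper semicontinuous in $z$.

### 2.1. Results for the lower level problems

The following facts are contained in [2, Section 2.1].

**Proposition 2.1.** *The function $v_2$ is finite and continuous, each $M_2(x)$ is nonempty, and $\Gamma$ is compact.*

*Proof.* By (2.1), $v_2(x)$ is finite and attained. Let $x_j\to x$. Applying (2.2) at a point of $M_2(x)$ gives $\limsup v_2(x_j)\le v_2(x)$. If $y_j\in M_2(x_j)$ and $y_j\to y$ along a subsequence, then $v_2(x)\le f_2(x,y)\le\liminf v_2(x_j)$ along that subsequence. Since $Y$ is compact, $v_2$ is continuous and $\Gamma$ is closed. □

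**Remark 2.1.** By (2.3), $v_1$ is finite and $w_1(x,\cdot)$ is lower semicontinuous on $M_2(x)$. Hence the projection of $\Sigma$ on $X$ is the solution set of $(S)$. The set $\Sigma^*$ is nonempty, and its projection is the set of limits of minimizing sequences of $u_1$.

If $f_1$ is continuous, this projection lies in $M^0$. Indeed, for $q_j=(x_j,y_j)$ as in Definition 1.1, choose $z_j\in M_2(x_j)$ with $f_1(q_j,z_j)=w_1(q_j)$ and pass to a convergent subsequence.

### 2.2. Results for the upper level problem

A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We shall often use

$$\omega_k(t)=k\min\{1,t^{1/k}\},\qquad k=1,2,\dots$$

These gauges are concave, hence subadditive, and they increase with $k$.

Put $g(x,z)=f_2(x,z)-v_2(x)$. For a gauge $\omega$, let $v^\omega$ be the value of

$$(S^\omega)\qquad \operatorname*{Min}_{q\in\Gamma}\ w^\omega(q),\qquad w^\omega(q)=\sup\{f_1(q,z)-\omega(g(x,z)): z\in Y,\ g(x,z)<\infty\}.$$

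**Proposition 2.2.** *For every gauge $\omega$, the problem $(S^\omega)$ has a solution.*

*Proof.* The function $w^\omega$ is finite by (2.3). Let $q_j\to q$ in $\Gamma$, let $g(x,z)<\infty$, and take $z_j$ from (2.2). Since $v_2$ is continuous, $\limsup g(x_j,z_j)\le g(x,z)$. Therefore

$$\liminf w^\omega(q_j)\ge\liminf\,[f_1(q_j,z_j)-\omega(g(x_j,z_j))]\ge f_1(q,z)-\omega(g(x,z)).$$

So $w^\omega$ is lower semicontinuous on the compact set $\Gamma$. □

For $q\in\Gamma$ and $t\ge0$, put

$$\mu_q(t)=\sup_{z\in M_2(x,t)}f_1(q,z)-w_1(q).$$

**Theorem 2.1.** *Assume (2.1) to (2.3).*

1) *The values $v^{\omega_k}$ decrease to $v_1$. If $q_k$ solves $(S^{\omega_k})$, every cluster point of $(q_k)$ lies in $\Sigma^*$.*

2) *For a gauge $\omega$, one has $v^\omega=v_1$ if and only if the set $\{q\in\Sigma:\mu_q\le\omega\}$ is nonempty. This set is then the solution set of $(S^\omega)$.*

3) *The problem $(S)$ has a solution if and only if $v^\omega=v_1$ for some gauge $\omega$.*

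4) *If $\mu_q(t)=O(t^\gamma)$ as $t\to0$ for some $q\in\Sigma$ and $\gamma>0$, then $v^{\omega_k}=v_1$ for all large $k$.*

*Proof.* The function $\mu_q$ is bounded and nondecreasing, and $\mu_q(0)=0$. If $g(x,z_j)\to0$, the cluster points of $(z_j)$ lie in $M_2(x)$. The upper semicontinuity in (2.3) then shows that $\mu_q(t)\to0$ as $t\to0$. Since $\omega$ is nondecreasing,

$$w^\omega(q)=w_1(q)+\sup_{t\ge0}\,[\mu_q(t)-\omega(t)]\ \ge\ w_1(q).\tag{2.4}$$

1) For $t_0>0$, the supremum in (2.4) with $\omega=\omega_k$ is at most $\max\{\mu_q(t_0),\ \sup\mu_q-\omega_k(t_0)\}$. Hence $w^{\omega_k}$ decreases pointwise to $w_1$, and the infima decrease to $v_1$. The second assertion follows from $v_1\le w_1(q_k)\le v^{\omega_k}$.

2) By (2.4), $w^\omega(q)=v_1$ exactly when $q\in\Sigma$ and $\mu_q\le\omega$. Now apply Proposition 2.2.

3) If $q\in\Sigma$, put $\omega(t)=t^{-1}\int_t^{2t}\mu_q=\int_1^2\mu_q(t\theta)\,d\theta$ for $t>0$, and $\omega(0)=0$. This is a gauge which majorizes $\mu_q$. Both implications now follow from 2).

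4) There is $C$ with $\mu_q(t)\le C\min\{1,t^\gamma\}$ for all $t$. Thus $\mu_q\le\omega_k$ when $k\ge\max\{C,1/\gamma\}$. □

Proposition 2.2, assertion 1) and Remark 2.1 give, for this scheme, the three conclusions of [2] without convexity. The other assertions give exact solutions, but only for solvable problems. The next section removes that restriction.

## 3. Regularization by polynomial paths

### 3.1. The regularized problem

The word *subanalytic* will mean globally subanalytic; for bounded sets this is the usual notion. The class contains the semialgebraic sets and the graphs of analytic functions restricted to compact balls or boxes. It is stable under Boolean operations, products and projections, hence under first order definitions [7]. We assume:

(3.1) $X$ and $Y$ are compact and subanalytic, $B\subset\mathbb R^{n+m}$ is a compact box whose interior contains $X\times Y$, and $f_1:B\times Y\to\mathbb R$ and $f_2:B\to\mathbb R$ are continuous and subanalytic.

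This implies (2.1) to (2.3). Write $d$ for the Euclidean distance and $t^+=\max\{t,0\}$. For $q=(x,y)\in B$ and $z\in Y$, put

$$a(q,z)=\big(f_2(x,z)-f_2(x,y)\big)^+,\qquad b(q,z)=\big(f_2(x,y)-f_2(x,z)\big)^++d(q,X\times Y),$$

and let $\beta(q)=\max_{z\in Y}b(q,z)$. These functions are nonnegative, continuous and subanalytic. They satisfy:

(3.2) $\beta(q)=0$ if and only if $q\in\Gamma$. For $q\in\Gamma$, $a(q,z)=0$ if and only if $z\in M_2(x)$.

Let $\mathcal P_k$ be the set of polynomial maps $p:[0,1]\to B$ of degree at most $k^3$. It is a compact convex set of finite dimension. For $p\in\mathcal P_k$, $c\in[-k,k]$, $s\in[0,1]$ and $z\in Y$, put

$$\Delta_k(p,c;s,z)=\max\Big\{0,\ \ \omega_{k^2}\big(b(p(s),z)\big)-s,\ \ \min\big[f_1(p(s),z)-c-s,\ \ s-\omega_k\big(a(p(s),z)\big)\big]\Big\}.$$

The regularized problem is

$$(P_k)\qquad \operatorname*{Min}_{(p,c)\in\mathcal P_k\times[-k,k]}\ \ \max_{(s,z)\in[0,1]\times Y}\ \big[c+4k\,\Delta_k(p,c;s,z)\big].$$

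We denote its value by $V_k$ and put $\delta_k(p,c)=\max_{s,z}\Delta_k(p,c;s,z)$.

The leader thus announces a path and a level $c$. There is no penalty if two conditions hold at each scale $s$. First, $p(s)$ must be almost feasible. Second, every response which is almost as good for the follower must cost the leader at most $c+s$.

**Remark 3.1.** By continuity and compactness, $(P_k)$ has a solution for every $k$. It is also stable. Suppose that $f_1$ and $f_2$ are changed by arbitrary continuous functions of uniform norm at most $\theta\le1$. Then $a$ and $b$ change by at most $2\theta$. By subadditivity of the gauges, $V_k$ changes by at most $4k\,\omega_{k^2}(2\theta)$.

### 3.2. Preliminary results

We use three classical facts.

**(F1)** [7]. A subanalytic function $\rho:(0,t_0)\to\mathbb R$ either vanishes near $0$, or $\rho(t)/t^r$ has a finite nonzero limit as $t\to0$ for some rational $r$.

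**(F2)** Łojasiewicz inequality [4, Theorem 6.4]. Let $\phi$ and $\psi$ be continuous subanalytic functions on a compact subanalytic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi|\le C|\phi|^\gamma$ for some $C,\gamma>0$. In particular, such functions are Hölder continuous.

**(F3)** Hironaka's rectilinearization theorem [4, Theorem 0.2]. Let $E\subset\mathbb R^l$ be subanalytic and $K\subset\mathbb R^l$ compact. There are finitely many analytic maps $\varphi_i:\mathbb R^l\to\mathbb R^l$ and compact sets $L_i$ such that $K\subset\bigcup_i\varphi_i(L_i)$ and each $\varphi_i^{-1}(E)$ is a union of quadrants. A *quadrant* is a set defined by prescribing the sign, $+$, $-$ or $0$, of each coordinate.

**Remark 3.2.** It is no restriction to suppose the costs defined on the larger sets in (3.1). A continuous subanalytic function $f$ on a compact subanalytic set is Hölder continuous, with some constant $C$ and rational exponent $\gamma\le1$. The formula $\min_{u'}[f(u')+C|u-u'|^\gamma]$ then gives a continuous subanalytic extension.

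The first estimate shows that the leader cannot announce a level much below $v_1$ with a small penalty.

**Proposition 3.1.** *Assume (3.1). For all large $k$ the following holds. Let $(p,c)\in\mathcal P_k\times[-k,k]$, let $2\delta_k(p,c)<s\le1$, and let $q'$ be a point of $\Gamma$ nearest to $p(s)$. Then*

$$w_1(q')\le c+2s.$$

*Proof.* By (F2) and (3.2), $d(\cdot,\Gamma)$ is bounded on $B$ by a multiple of a positive power of $\beta$. Moreover $f_1$ and $a$ are Hölder continuous. So there are $C,\gamma>0$ such that

$$|f_1(q,z)-f_1(q',z)|+|a(q,z)-a(q',z)|\le C\beta(q)^\gamma\tag{3.3}$$

whenever $q\in B$, $z\in Y$, and $q'\in\Gamma$ is nearest to $q$. Take $k\ge2$ so large that $k\gamma\ge1$, $k^2\ge4C$ and $k\ge4C^{1/k}$. Then

$$\max\{Ct^\gamma,\ \omega_k(Ct^\gamma)\}\le\tfrac14\,\omega_{k^2}(t)\qquad(0\le t\le1).\tag{3.4}$$

Put $\delta=\delta_k(p,c)$, $q=p(s)$ and $t=\beta(q)$. The second term of $\Delta_k$ gives $\omega_{k^2}(t)\le s+\delta<3s/2$. In particular $t<1$.

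Write $q'=(x',y')$ and let $z\in M_2(x')$. Then $a(q',z)=0$, so (3.3) and (3.4) give

$$\omega_k(a(q,z))<3s/8,\qquad |f_1(q,z)-f_1(q',z)|<3s/8.$$

Thus $s-\omega_k(a(q,z))>5s/8>\delta$. Since the minimum in $\Delta_k$ is at most $\delta$, we must have $f_1(q,z)-c-s\le\delta$. Consequently

$$f_1(q',z)\le c+s+\delta+3s/8\le c+2s.$$

Take the supremum over $z\in M_2(x')$. □

Next we construct a path from each generalized solution pair. The constants must be independent of the pair, and this is the reason for using (F3).

**Proposition 3.2.** *Assume (3.1). There are $C_1>0$, $\eta\in(0,1]$ and an integer $N\ge1$ such that every $\bar q\in\Sigma^*$ is the initial point of an analytic path $\sigma:[0,1]\to\Gamma$ with the following properties.*

1) *For each $D$, the Taylor polynomial $\sigma_D$ of degree $D$ of $\sigma$ at $0$ satisfies $|\sigma_D(s)-\sigma(s)|\le C_1(s/2)^D$ on $[0,1]$.*

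2) *If $s\in(0,1]$, $q\in B$, $z\in Y$ and $|q-\sigma(s)|+a(q,z)<(\eta s)^N$, then $f_1(q,z)<v_1+s$.*

*Proof.* The set

$$E=\{(q,\tau)\in\Gamma\times(0,1): w_1(q)<v_1+\tau\}$$

is bounded and subanalytic. Apply (F3) with $K=\overline E$. After enlarging the sets $L_i$, we may suppose that they are closed balls.

*Step 1: compact families of paths.* Fix $i$ and a quadrant $Q\subset\varphi_i^{-1}(E)$. Write $\varphi_i=(\psi,\tau)$, where $\tau$ is the last component. Let $e\in\{-1,0,1\}^{n+m+1}$ be the vector of signs of $Q$, and put

$$A=\{\xi\in L_i\cap\overline Q:\tau(\xi)=0\},\qquad q_\xi(t)=\psi(\xi+te).$$

The set $A$ is compact and subanalytic. For $\xi\in A$ and $t>0$ we have $\xi+te\in Q$, so $\varphi_i(\xi+te)\in E$. Since $\tau$ is Lipschitz on bounded sets, there is $C_0>0$ with

$$q_\xi(t)\in\Gamma,\qquad w_1(q_\xi(t))<v_1+C_0t\qquad(\xi\in A,\ 0<t\le1).\tag{3.5}$$

As $\Gamma$ is closed, $q_\xi(0)\in\Gamma$ too. There are finitely many pairs $(i,Q)$, so we may use the same constants for all of them, here and below.

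*Step 2: these families cover $\Sigma^*$.* Let $\bar q\in\Sigma^*$ and take $q_j$ as in Definition 1.1. For large $j$, the points $(q_j,\ w_1(q_j)-v_1+1/j)$ lie in $E$, and they tend to $(\bar q,0)$. Along a subsequence they have the form $\varphi_i(\xi_j)$, with $i$ fixed, $\xi_j\in L_i\cap Q$ for a fixed quadrant $Q\subset\varphi_i^{-1}(E)$, and $\xi_j\to\xi$. Then $\xi\in A$ and $q_\xi(0)=\bar q$.

*Step 3: a uniform margin.* For $0<t\le1$, put

$$\rho(t)=\min\Big\{1,\ \inf\big\{|q-q_\xi(t)|+a(q,z):\ \xi\in A,\ q\in B,\ z\in Y,\ f_1(q,z)\ge v_1+C_0t\big\}\Big\},$$

with $\inf\emptyset=+\infty$. The infimum is that of a continuous function on a compact set. If it were zero, we would get $q=q_\xi(t)\in\Gamma$ and, by (3.2), a point $z\in M_2(x)$ with $f_1(q,z)\ge v_1+C_0t$. This contradicts (3.5).

So $\rho$ is positive, and it is subanalytic. By (F1), there are $N\ge1$ and $t_0\in(0,1]$ with $\rho(t)\ge t^N$ on $(0,t_0]$.

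*Step 4: rescaling.* The map $\psi$ extends holomorphically to a complex neighbourhood of $L_i$. By Cauchy's estimates, there are $r,C_1>0$ such that, for all $\xi\in A$ and $|t|<r$,

$$q_\xi(t)=\sum_{j\ge0}c_j(\xi)t^j,\qquad |c_j(\xi)|\le C_1r^{-j}.$$

Put $\eta=\min\{t_0,\ 1/C_0,\ r/2\}$ and $\sigma(s)=q_\xi(\eta s)$. The Taylor remainder is at most $C_1\sum_{j>D}(s/2)^j\le C_1(s/2)^D$, which proves 1). Under the hypothesis of 2), the inequality $\rho(\eta s)\ge(\eta s)^N$ forces $f_1(q,z)<v_1+C_0\eta s\le v_1+s$. □

**Proposition 3.3.** *Assume (3.1). There is $k_1$ such that, for every $k\ge k_1$ and every $\bar q\in\Sigma^*$, some $p\in\mathcal P_k$ satisfies $p(0)=\bar q$ and $\delta_k(p,v_1)=0$.*

*Proof.* Take $\sigma$ from Proposition 3.2 and let $p=\sigma_{k^3}$. None of the conditions on $k$ below depends on $\bar q$.

Since $\Gamma$ is a compact subset of the interior of $B$ and $|p-\sigma|\le C_12^{-k^3}$, we have $p\in\mathcal P_k$ for large $k$. We also require $k\ge|v_1|$.

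By (F2), $\beta\le C_2\,d(\cdot,\Gamma)^\gamma$ on $B$ for some $C_2,\gamma>0$. Hence

$$\omega_{k^2}\big(\beta(p(s))\big)\le k^2\,(C_2C_1^\gamma)^{1/k^2}\,(s/2)^{\gamma k}.$$

For large $k$ this is at most $s$ for all $s\in[0,1]$. So the second term of $\Delta_k$ is nonpositive.

It remains to examine the minimum in $\Delta_k$. It is nonpositive if $\omega_k(a(p(s),z))\ge s$. Otherwise $s>0$ and $a(p(s),z)<(s/k)^k$. If $k\ge N$ and $C_12^{-k^3}+k^{-k}\le\eta^N$, it follows that

$$|p(s)-\sigma(s)|+a(p(s),z)<C_1(s/2)^{k^3}+(s/k)^k\le(\eta s)^N.$$

Proposition 3.2 then gives $f_1(p(s),z)-v_1-s<0$. □

### 3.3. Exactness results

**Theorem 3.1.** *Assume (3.1). There is $k_0$ such that, for every $k\ge k_0$:*

1) *$V_k=v_1$, and the solutions of $(P_k)$ are the pairs $(p,v_1)$ with $\delta_k(p,v_1)=0$. We call such a $p$ an optimal path.*

2) *$\{p(0): p\text{ is an optimal path}\}=\Sigma^*$.*

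3) *If $p$ is an optimal path, $0<s\le1$, and $(x_s,y_s)$ is a point of $\Gamma$ nearest to $p(s)$, then*

$$v_1\le u_1(x_s)\le w_1(x_s,y_s)\le v_1+2s.$$

4) *Every constant optimal path is a solution pair of $(S)$.*

*Conversely, each solution pair is a constant optimal path for all $k$ beyond an index which may depend on the pair. Thus $(S)$ has a solution if and only if $(P_k)$ has a constant optimal path for all large $k$.*

*Proof.* Choose $k_0>\max\{1,|v_1|\}$ so that Propositions 3.1 and 3.3 apply for $k\ge k_0$.

1) Let $(p,c)\in\mathcal P_k\times[-k,k]$ and $\delta=\delta_k(p,c)$. The cost of this pair is $c+4k\delta$. If $\delta\ge1/2$, the cost is at least $k>v_1$. If $\delta<1/2$, let $s$ decrease to $2\delta$ in Proposition 3.1. We obtain $v_1\le c+4\delta$, that is,

$$c+4k\delta\ge v_1+4(k-1)\delta.$$

So the cost is always at least $v_1$, with equality exactly when $\delta=0$ and $c=v_1$. Equality occurs by Proposition 3.3, because $\Sigma^*\neq\emptyset$.

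3) This is Proposition 3.1 with $\delta=0$ and $c=v_1$.

2) Proposition 3.3 shows that every point of $\Sigma^*$ starts an optimal path. Conversely, let $p$ be optimal. Taking $s=0$ in $\Delta_k$ gives $\beta(p(0))=0$, so $p(0)\in\Gamma$. Hence $|(x_s,y_s)-p(s)|\le|p(0)-p(s)|$, and $(x_s,y_s)\to p(0)$ as $s\to0$. By 3), $p(0)\in\Sigma^*$.

4) If $p\equiv q$ is optimal, then $q\in\Gamma$ by 2), and $w_1(q)=v_1$ by 3).

Finally, let $q\in\Sigma$. By (3.2), the function $(f_1(q,\cdot)-v_1)^+$ vanishes wherever $a(q,\cdot)$ does. By (F2) and boundedness, it is at most $C\min\{1,a(q,\cdot)^\gamma\}$ for some $C,\gamma>0$. So it is at most $\omega_k(a(q,\cdot))$ for large $k$.

For $p\equiv q$ and $c=v_1$, the two entries of the minimum in $\Delta_k$ then have a nonpositive sum. Since also $b(q,\cdot)=0$, we get $\delta_k(p,v_1)=0$. □

**Remark 3.3.** The proofs use $f_2$ only through the nonnegative continuous subanalytic functions $a$ and $b$ and the property (3.2). Suppose that $f_2$ merely satisfies (2.1) and (2.2), that $\Gamma$ is subanalytic, and that the rest of (3.1) holds. Theorem 3.1 then remains true with

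$$a(q,z)=d((x,z),\Gamma),\qquad b(q,z)=d(q,\Gamma).$$

This covers extended real valued followers as in [2]. In this variant $(P_k)$ refers to $\Gamma$, and the stability estimate of Remark 3.1 is not claimed.

## 4. Examples: polynomial data and smooth data

In this section $X=Y=[0,1]$ and $B=[-1,2]^2$.

### 4.1. Two polynomial problems

**Example 4.1.** Let $f_1=-xyz$ and $f_2(x,z)=(x-\frac12)z$. This is the problem without a solution of [2, Remark 1.1], with $v_1=-\frac12$. By our Remark 1.1, the value of $(S_\epsilon)$ exceeds $v_1$ for every $\epsilon>0$.

Take $p(s)=(\frac{1-s}2,1)$ and $c=-\frac12$. Then

$$b(p(s),z)=0,\qquad a(p(s),z)=\tfrac12s(1-z),\qquad f_1(p(s),z)-c-s\le\tfrac12(1-z-s).$$

If $1-z\le s$, the last quantity is nonpositive. Otherwise $\omega_k(a)\ge\omega_2(s^2/2)\ge s$ for $k\ge2$. So $\delta_k(p,c)=0$, and this affine path is optimal for all large $k$.

**Example 4.2.** Let $f_1=x^2(1-x+z)+z^2$ and $f_2(x,z)=xz^2$. Then $u_1(0)=1$, and $u_1(x)=x^2(1-x)$ for $x>0$. The only solution of $(S)$ is $x=1$.

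For $0<\epsilon\le1$, the objective of $(S_\epsilon)$ equals $2\epsilon^{2/3}$ at $x=\epsilon^{1/3}$, and it is everywhere at least $x^2\epsilon^{1/2}$. Its minimizers therefore satisfy $x^2\le2\epsilon^{1/6}$. They converge to $0$, the worst strategy of the leader.

On the other hand, $f_1(1,0,z)=z+z^2\le\omega_2(z^2)$. By Theorem 2.1, $(1,0)$ is the only solution of $(S^{\omega_k})$ for every $k\ge2$.

### 4.2. Negative results for smooth data

Zero sets of smooth functions are used in [5] to build pathological bilevel problems. We use a construction of the same kind, depending on a parameter. The space $C^\infty(\mathbb R^2)$ carries the topology of locally uniform convergence of all derivatives.

Fix a convex function $h\in C^\infty(\mathbb R)$ which is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Let $(I_j,r_j)$, $j\in\mathbb N$, be a sequence of open intervals $I_j\subset(0,1)$ and numbers $r_j\in[0,1]$. Choose smooth functions $\chi_j\ge0$, positive exactly on $I_j$. Scale them so that the derivatives of order at most $j$ of $\chi_j(x)h(z-r_j)$ are bounded by $2^{-j}$ on $[-j,j]^2$. For $J\subset\mathbb N$, put

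$$f_2^J(x,z)=\sum_{j\in J}\chi_j(x)\,h(z-r_j).$$

This function is smooth, and convex in $z$. The map $J\mapsto f_2^J$ is continuous from $\{0,1\}^{\mathbb N}$ to $C^\infty(\mathbb R^2)$. Since $f_2^J\ge0$ and $f_2^J(x,0)=0$,

$$M_2(x)=[0,\phi_J(x)],\qquad \phi_J(x)=\inf\big(\{1\}\cup\{r_j: j\in J,\ x\in I_j\}\big).\tag{4.1}$$

Any countable index set may replace $\mathbb N$.

**Proposition 4.1.** *Let $f_1=z^2-y$. There is no sequence of continuous maps $W_k:C^\infty(\mathbb R^2)\to\mathbb R$ such that $W_k(f_2)\to v_1$ for every smooth $f_2$ which is convex in $z$.*

*Proof.* Take disjoint open intervals $I_i\subset(0,1)$, $i\in\mathbb N$. Use one pair $(I_i,\frac12)$ for each $i$, and one copy of $(I_i,0)$ for each $(i,j)\in\mathbb N^2$. Given $\alpha\in\{0,1\}^{\mathbb N\times\mathbb N}$, let $J(\alpha)$ contain all pairs of the first kind, and the copy numbered $(i,j)$ when $\alpha_{ij}=1$.

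By (4.1), $u_1=\phi_J^2-\phi_J$. On $I_i$, the function $\phi_J$ equals $\frac12$ if row $i$ of $\alpha$ is zero, and $0$ otherwise. Outside the intervals it equals $1$. So $v_1=-\frac14$ if $\alpha$ has a zero row, and $v_1=0$ if it has none.

Both cases occur on dense sets of $\alpha$, so $\alpha\mapsto v_1$ is nowhere continuous. By Baire's theorem, it is not a pointwise limit of continuous functions on this compact metric space. But each function $\alpha\mapsto W_k(f_2^{J(\alpha)})$ is continuous. □

In view of Remark 3.1, Theorem 3.1 therefore fails for smooth convex followers. So does every variant whose values depend continuously on the data, even if equality is weakened to convergence. The next result concerns solutions. Its proof uses the classical coding of Borel sets by trees.

**Proposition 4.2.** *Let $f_1=z$, and let $\mathcal A:C^\infty(\mathbb R^2)\to[0,1]$ be a Borel map. There is a smooth $f_2$, convex in $z$, for which $(S)$ has a unique solution $\bar x$ and $|\mathcal A(f_2)-\bar x|>\frac14$.*

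*Proof.* As indices, use the nonempty finite sequences $\nu$ of natural numbers whose first term is $0$ or $1$. Put $r_\nu=2^{-|\nu|}$, $I_{(0)}=(0,\frac14)$ and $I_{(1)}=(\frac34,1)$. Choose the other intervals so that $I_\nu$ has length at most $2^{-|\nu|}$, and so that the intervals of the immediate successors of $\nu$ are disjoint and have their closures in $I_\nu$.

Let $J$ be a tree of such sequences with exactly one infinite branch $\lambda$. By (4.1), $u_1=\phi_J$. This function vanishes at $x$ exactly when $x\in I_\nu$ for arbitrarily long $\nu\in J$. Such sequences $\nu$ are pairwise comparable. Hence the unique solution of $(S)$ is the point of $\bigcap_jI_{\lambda|j}$, where $\lambda|j$ is the initial segment of length $j$.

The Borel set $\{\mathcal A>\frac12\}$ belongs to some class $\mathbf\Sigma^0_\kappa$ of the Borel hierarchy. Choose a Borel set $H\subset\{0,1\}^{\mathbb N}$ outside that class [9, Theorem 22.4]. Every Borel subset of a Polish space is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ [9, Theorem 13.7]. Apply this to $H$ and to its complement. We obtain a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to\{0,1\}^{\mathbb N}$, such that $\lambda\in F$ begins with $1$ if $\pi(\lambda)\in H$ and with $0$ otherwise.

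For $\alpha\in\{0,1\}^{\mathbb N}$, consider the tree

$$J(\alpha)=\{\lambda|j:\ j\ge1,\ \lambda\in F,\ \pi(\lambda)|j=\alpha|j\}.$$

It depends continuously on $\alpha$. Since $F$ is closed and $\pi$ is continuous, its only infinite branch is $\pi^{-1}(\alpha)$. So the unique solution for $f_2^{J(\alpha)}$ lies in $(\frac34,1)$ if $\alpha\in H$, and in $(0,\frac14)$ otherwise.

The set $\{\alpha:\mathcal A(f_2^{J(\alpha)})>\frac12\}$ is of class $\mathbf\Sigma^0_\kappa$, so it differs from $H$. Any $\alpha$ in the symmetric difference gives the required function. □

**Remark 4.1.** The gauge in Theorem 2.1, 3) must therefore depend on the problem. Indeed, let $f_1=z$ and fix a sequence of gauges. For each gauge $\omega$, the function $w^\omega$ does not depend on $y$ and is continuous in $(f_2,x)$. Its smallest minimizer is thus a lower semicontinuous function of $f_2$, and the upper limit of these minimizers along the sequence is a Borel map. By Proposition 4.2, the minimizers fail to converge to the unique solution for some smooth convex follower.
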